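# Convolutive Bounded Component Analysis without Temporal Domain Separability: Full Mixing at the Global Maximum and a Sharp Bound

Claude

*Autonomous unpublished manuscript*

*Abstract*—The convolutive Bounded Component Analysis (BCA) criteria of Inan and Erdogan divide a covariance determinant by the output ranges. Their analysis assumes that the source samples reach every corner of a box in both space and time. This article examines what remains when only the spatial part of that assumption is kept. For every $p\ge2$ we construct $p$ mutually independent, white, finite alphabet sources on which the criteria fail almost completely. For any equalizable channel, and for sufficiently long separators, windows and records, every global maximizer draws nearly the fraction $1/p$ of each output's power from each source. We also bound the advantage of mixing in the long window limit. For bounded stationary sources with well-conditioned spectra and spatially separable support, no system exceeds the best separator, with residual filtering allowed, by more than an explicit factor. This factor is optimal for $p=2,4,8$, and it equals $e^{\pi/2}/4\approx1.203$ for $p=2$. As $p\to\infty$, the optimal factor per source tends to $\frac{\sqrt\pi}{2}e^{\gamma_E/2}\approx1.183$, where $\gamma_E$ is Euler's constant.

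*Index Terms*—Bounded Component Analysis, Independent Component Analysis, Convolutive Blind Source Separation, Contrast Functions, Mahler Measure.

## I. INTRODUCTION

Blind source separation recovers signals from mixtures by using some structural property of the sources. Independent Component Analysis (ICA) uses mutual independence. For bounded sources, Pham [1] showed that instantaneous mixtures can be separated with a criterion built from output ranges. Cruces [2] introduced BCA, in which independence is weakened to a product structure of the source support. Erdogan [3] developed the corresponding volume ratio criteria. Their support conditions have since been relaxed further for memoryless mixtures [4], [5].

Inan and Erdogan carried the volume ratio to convolutive mixtures, in a spectral form [6] and in a finite window form [7]. One motivation in [7] is that BCA contains ICA when the sources are bounded. However, the vertex assumption (A1) of [7] asks for two things. Different sources must reach their extremes together, and each source must run through every pattern of its own extremes over a time window. Independence gives a product structure across sources, but says nothing about patterns in time.

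It is natural to expect that the temporal requirement serves only to remove the filtering ambiguity. Without it, one would still hope to obtain a filtered copy of one source at each output. Pham's convolutive contrasts [8] cover independent linear processes. Suitable cumulant criteria separate independent nonlinear processes up to filtering [9], [10]. Failures are known for Rényi entropy criteria in the instantaneous problem [11], but the range criterion is valid there.

We show that this expectation is false for convolutive BCA, and we measure by how much. The contributions are as follows.

1. We construct independent white sources for which all global maximizers of the separation criteria of [7] are almost evenly mixed, once the separator, window and record are long enough.
2. We prove a universal upper bound on the advantage of mixing in the long window limit.
3. We show that the bound is exact for two, four and eight sources, and that its exponential rate in the number of sources is exact.

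The constructed sources violate (A1), so they do not contradict statements made under it. They show that its temporal part cannot be dropped, even in exchange for independence and whiteness.

The proofs use several known tools: the Boyd–Lawton limit theorem [12], orthogonal designs [13], atomic norms [14], and the flat spectra of frequency modulated signals [15]. Exchanging Gaussian and stable variables inside a logarithm is a classical device of Banach space theory; see [16].

Section II gives the setup. Sections III and IV treat extraction and separation. Section V contains examples, and Section VI concludes. The main proofs are in the Appendix.

*Notation:* A filter is a finite sum $g(z)=\sum_{n\in\mathbb Z}g(n)z^{-n}$ with real coefficients, whose norms are $\|g\|_1$ and $\|g\|_2$. The Euclidean norm of a vector is $|\cdot|$. The average of $f$ over the unit circle is $\langle f\rangle$, and $\mathcal M(f)=\exp\langle\log|f|\rangle$ is its Mahler measure. The variables $\gamma_1,\gamma_2,\dots$ are independent standard circular complex Gaussians.

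## II. CONVOLUTIVE BOUNDED COMPONENT ANALYSIS SETUP

There are $p\ge2$ real, bounded, jointly stationary sources $s_1,\dots,s_p$. Their spectral density matrix $\Phi$ is bounded above and below by positive multiples of $I$.

The mixing channel $H$ has $L$ taps and is equalizable, meaning that $W_0H=z^{-d_0}I$ for some causal FIR matrix $W_0$. A separator $W$ with $M$ taps gives the overall system $G=WH$, which has $P=L+M-1$ taps. The outputs are $o_m=\sum_jG_{mj}*s_j$. Up to a delay, every FIR matrix is an overall system for large enough $M$. We exclude systems with a zero row.

We call $G$ *separating* if each row and each column has exactly one nonzero entry. That entry may be any filter.

In place of (A1) we assume the following, which holds for independent sources.

**Assumption (A0):** On every finite time window, the joint support of the sources is the Cartesian product of the supports of the $p$ individual source windows.

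Let $\rho_j(g)$ be the range of $g*s_j$, that is, its essential supremum minus its essential infimum. This is a shift invariant norm on filters. Under (A0), the range of output $m$ is

$$\mathcal R(o_m)=\sum_{j=1}^p\rho_j(G_{mj}).\tag{1}$$

For a record of $N$ samples, the separation criteria of [7] are

$$J_{s1}=\frac{(\det\hat R_K)^{1/2K}}{\prod_m\hat{\mathcal R}(o_m)},\qquad J_{s2,r}=\frac{(\det\hat R_K)^{1/2K}}{\|\hat{\mathcal R}(o)\|_r^p},\quad 1\le r\le\infty .$$

Here $\hat R_K$ is the sample covariance of $K\ge P$ stacked output vectors, and $\hat{\mathcal R}$ denotes sample range. We have $J_{s2,r}\le p^{-p/r}J_{s1}$, with equality when the ranges are equal. Since $J_{s1}$ is invariant under scaling of the outputs, every global maximizer of $J_{s2,r}$ also maximizes $J_{s1}$.

By the block Szegő theorem, the population version of $J_{s1}$ converges as $K\to\infty$ to $\mathcal M(\det\Phi)^{1/2}J(G)$, where

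$$J(G)=\frac{\mathcal M(\det G)}{\prod_m\mathcal R(o_m)}.\tag{2}$$

This is the spectral form of the criterion. Its supremum over separating systems of all lengths is

$$J_{\rm sep}=\prod_j\mu_j,\qquad \mu_j=\sup_{g\ne0}\frac{\mathcal M(g)}{\rho_j(g)}.$$

Each $\mu_j$ is finite, because $\mathcal M(g)\le\|g\|_2$ and $\Phi$ is bounded below. We define

$$C_p=\sup_{\text{sources}}\ \sup_G\ \frac{J(G)}{J_{\rm sep}},$$

where the outer supremum is over all sources satisfying the assumptions above.

If the sources fill their boxes on all windows, then $\rho_j(g)=\rho_j(1)\|g\|_1$, and Hadamard's inequality gives $\sup J=J_{\rm sep}$. The expectation described in Section I would require $C_p=1$.

## III. BLIND SOURCE EXTRACTION

The extraction criterion $J_e$ of [7] is the standard deviation of a single output divided by its range. It survives the passage to (A0) by an elementary argument.

**Proposition 1:** *Under the assumptions of Section II, every maximizer of the population criterion $J_e$ over all overall responses $(g_1,\dots,g_p)$ with $P$ taps has exactly one nonzero entry.*

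*Proof:* Let $\kappa$ be the largest value attained with one nonzero entry. Then

$$\operatorname{std}\Big(\sum_jg_j*s_j\Big)\le\sum_j\operatorname{std}(g_j*s_j)\le\kappa\sum_j\rho_j(g_j).$$

If two entries are nonzero, the first inequality is strict because $\Phi\succ0$. Now use (1). ∎

Proposition 1 applies to the sources constructed below. Their failure is therefore a property of the joint determinant criterion.

## IV. BLIND SOURCE SEPARATION

### A. A Universal Bound

For $k\ge1$, define

$$c_k=\exp\Big(\mathbb E\log\frac{|\gamma_1|+\dots+|\gamma_k|}{k}-\mathbb E\log|\gamma_1|\Big).$$

Then $c_1=1$, and $c_k>1$ for $k\ge2$ by the arithmetic-geometric mean (AM-GM) inequality.

**Theorem 1:** *Under the assumptions of Section II, every FIR matrix $G$ satisfies $J(G)\le c_p^{\,p}J_{\rm sep}$.*

*Proof:* See Appendix A.

### B. Sources on Which Every Maximizer Mixes

An *$(n,k)$ design* is a real $n\times n$ matrix $O(x)$, $x\in\mathbb R^k$, with $O^TO=|x|^2I$. Each of its columns contains each of $x_1,\dots,x_k$ exactly once, up to sign, and zeros elsewhere.

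Multiplication of quaternions and octonions gives $(4,4)$ and $(8,8)$ designs. The recursion

$$O_1=[x_1],\qquad O_{k+1}=\begin{bmatrix}O_k&x_{k+1}I\\x_{k+1}I&-O_k\end{bmatrix}$$

gives a $(2^{k-1},k)$ design for every $k$. Let $\Delta_p$ be the largest value of $\prod_ic_{k_i}^{\,n_i}$ over lists of such designs $(n_i,k_i)$ with $\sum_in_i=p$. Then $\Delta_p>1$ for all $p\ge2$.

**Theorem 2:** *For every $p\ge2$ and $\varepsilon\in(0,1)$, there are an integer $\nu$ and $p$ mutually independent stationary sources with the properties below. The sources have finite alphabets, are finitely dependent, and are white with zero mean and a common variance.*

*(a) $\sup_GJ(G)\ge(1-\varepsilon)\Delta_pJ_{\rm sep}$.*

*(b) For every equalizable channel there is an $M_0$ such that, for each $M\ge M_0$ and $K\ge\nu P$, the following holds almost surely for all sufficiently large $N$. The maximum of $J_{s1}$ is at least $(1-\varepsilon)\Delta_p$ times its value at any separating system. Moreover, every global maximizer of $J_{s1}$ or $J_{s2,r}$ satisfies*

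$$\left|\frac{\|G_{mj}\|_2^2}{\sum_n\|G_{mn}\|_2^2}-\frac1p\right|\le\varepsilon\qquad\text{for all }m,j.\tag{3}$$

*Proof:* See Appendices B–E.

The fraction in (3) is the share of source $j$ in the power of output $m$. For two sources, the signal to interference ratio at the global optimum is thus arbitrarily close to 0 dB. The sources do not depend on $H$, $M$, $K$ or $N$, so increasing the lengths does not cure the failure.

### C. Sharpness

**Corollary 1:** *We have $\Delta_p\le C_p\le c_p^{\,p}$. In particular, $C_p=c_p^{\,p}$ for $p=2,4,8$, and*

$$C_2=\frac{e^{\pi/2}}4,\qquad \lim_{p\to\infty}C_p^{1/p}=c_\infty:=\frac{\sqrt\pi}{2}\,e^{\gamma_E/2}.$$

*The same statements hold if the supremum defining $C_p$ is restricted to independent white finite alphabet sources.*

*Proof:* The bounds are Theorems 1 and 2(a). They coincide when a $(p,p)$ design is available.

The ratio $|\gamma_2|/|\gamma_1|$ exceeds $t$ with probability $1/(1+t^2)$. Hence

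$$\log(2c_2)=\int_0^\infty\frac{dt}{(1+t)(1+t^2)}=\frac\pi4 .$$

Since $\mathbb E|\gamma_1|=\sqrt\pi/2$ and $\mathbb E\log|\gamma_1|=-\gamma_E/2$, Jensen's inequality gives $c_k\le c_\infty$. The logarithm of the average of the $|\gamma_l|$ lies between the average of their logarithms and the average itself, so it is uniformly integrable. The law of large numbers therefore gives $c_k\to c_\infty$.

Finally, using $(2^{k-1},k)$ designs and filling the remainder with $(1,1)$ designs gives $\Delta_p\ge c_k^{\,p-2^{k-1}}$. Let $p\to\infty$ and then $k\to\infty$. ∎

## V. EXAMPLES

The following idealized calculation illustrates the construction. It is not used in the proofs.

Let $V(e^{\mathrm i\omega})$ be a unitary $2\times2$ response with rapidly varying phases. Suppose the moduli in each column are $(4,1)/\sqrt{17}$ on half of the frequencies and $(1,4)/\sqrt{17}$ on the other half. Design source $j$ so that the two filters in column $j$ have unit range, while every other filter has as large a range as the triangle inequality permits. Both outputs of $V$ then have range 2, so $J(V)=1/4$.

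A separator must combine the two filters of a column, with total weight one for unit range. Bounded weights cannot follow the rapid phases, so they act as constants $\alpha_1,\alpha_2\ge0$ with $\alpha_1+\alpha_2=1$. By Jensen's formula, the resulting Mahler measure is

$$\Big(\tfrac1{17}\max(4\alpha_1,\alpha_2)\max(\alpha_1,4\alpha_2)\Big)^{1/2}\le\frac2{\sqrt{17}}.$$

Thus $J_{\rm sep}=4/17$, and mixing wins by the factor $17/16$. The optimal construction replaces the two-valued moduli by normalized Cauchy variables, for which all choices of weights tie.

The resulting sources have the form of waveform modulation. At each instant a pulse is drawn independently from a finite codebook, and the overlapping pulses are added.

## VI. CONCLUSION

For convolutive BCA, temporal domain separability does more than remove a filtering ambiguity. Without it, the global optimum can mix independent white sources evenly. In the long window limit, the advantage of mixing is at most $c_\infty\approx1.183$ per source, and no smaller constant works for all $p$.

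The examples are worst case constructions with long pulses and large alphabets, and we make no claim about how often practical signals behave this way. Theorem 2(b) requires $K\ge\nu P$. The exact value of $C_p$ for $p\notin\{2,4,8\}$ remains open.

## APPENDIX

### A. Proof of Theorem 1

We use Lawton's theorem [12]. Let $F$ be a nonzero Laurent polynomial in several variables. Then $\mathcal M(F(z^{r_0},\dots,z^{r_p}))$ converges to the geometric mean of $|F|$ on the torus as the shortest nonzero integer vector orthogonal to $(r_0,\dots,r_p)$ grows in length. This applies to $(1,n,\dots,n^p)$ as $n\to\infty$.

We also use the identity

$$\log|w|=\mathbb E\log\Big|\sum_m\gamma_mw_m\Big|-\mathbb E\log|\gamma_1|,\qquad w\in\mathbb C^k\setminus\{0\}.\tag{4}$$

Fix $j$ and a nonzero vector of filters $g=(g_1,\dots,g_p)$. For $b_m>0$, shift invariance and the triangle inequality give

$$\mathcal M\Big(\sum_mb_mz^{n^m}g_m\Big)\le\mu_j\sum_mb_m\rho_j(g_m).$$

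Let $n\to\infty$. With independent uniform phases $\xi_m$, Lawton's theorem yields

$$\mathbb E\Big\langle\log\Big|\sum_mb_m\xi_mg_m\Big|\Big\rangle\le\log\mu_j+\log\sum_mb_m\rho_j(g_m).$$

Set $b_m=|\gamma_m|$, take expectations, and apply (4) at each frequency:

$$\langle\log|g|\rangle\le\log\mu_j+\mathbb E\log\sum_m|\gamma_m|\rho_j(g_m)-\mathbb E\log|\gamma_1|.$$

The middle term is a concave symmetric function of the numbers $\rho_j(g_m)$. It does not decrease when they are all replaced by their average. Therefore

$$\mathcal M(|g|)\le c_p\,\mu_j\sum_m\rho_j(g_m).\tag{5}$$

Now scale the rows of $G$ so that all output ranges equal one. We may assume that no column is zero. Hadamard's inequality for the columns and (5) give

$$J(G)\le\prod_j\mathcal M(|G_{:,j}|)\le c_p^{\,p}J_{\rm sep}\prod_j\sum_m\rho_j(G_{mj}).$$

By (1), the $p$ factors in the last product add up to $p$. Their product is at most one. ∎

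### B. An Extremal Random Unitary Matrix

Let $X_1,X_2,\dots$ be independent isotropic complex Cauchy variables, with density $(2\pi)^{-1}(1+|x|^2)^{-3/2}$. They are 1-stable: $\sum_l\alpha_lX_l$ has the law of $(\sum_l|\alpha_l|)X_1$ for complex $\alpha_l$. Applying (4) and then stability gives, for nonzero $\beta\in[0,\infty)^k$,

$$\mathbb E\log|(\beta_lX_l)_{l\le k}|=\mathbb E\log\sum_{l\le k}\beta_l|\gamma_l|-\mathbb E\log|\gamma_1|+\mathbb E\log|X_1|.\tag{6}$$

In particular,

$$\mathbb E\log|(X_l)_{l\le k}|=\log(kc_k)+\mathbb E\log|X_1|.\tag{7}$$

Take a list of designs attaining $\Delta_p$. At least one has $k_i\ge2$. Evaluate each design at a vector of moduli of independent Cauchy variables, and divide it by the norm of that vector. Form the block diagonal matrix of the results, and permute its rows and columns independently and uniformly. Finally, multiply the rows by independent uniform phases.

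The result $U$ is unitary, and $\overline U$ has the same law as $U$. Every column has the law of the following vector $u$. Choose $k=k_i$ with probability $n_i/p$, and then a uniform $k$-subset $S\subset\{1,\dots,p\}$. Put $u_S=X_S/|X_S|$ and $u_l=0$ for $l\notin S$. By symmetry, $\mathbb E|u_l|^2=1/p$.

**Lemma 1:** *Let $A\in\mathbb C^{p\times p}$ be nonzero, and let $\Sigma(A)=\sum_{m,l}|A_{ml}|$.*

*(a) $\mathbb E\log|Au|\le\log(\Sigma(A)/p)$. Equality implies that all rows of $A$ have the same $\ell_1$ norm.*

*(b) If $A$ has only one nonzero row, then $\mathbb E\log|Au|\le\log(\Sigma(A)/p)-\frac1p\log\Delta_p$.*

*Proof:* (a) Let $\beta_l=|A_{:,l}|$. Jensen's inequality over the phases of $u$, followed by (6), gives

$$\begin{aligned}\mathbb E\log|Au|&\le\tfrac12\mathbb E\log\sum_l\beta_l^2|u_l|^2=\mathbb E\log\frac{\sum_{l\in S}\beta_l|\gamma_l|}{\sum_{l\in S}|\gamma_l|}\\&\le\log\frac{\sum_l\beta_l}{p}\le\log\frac{\Sigma(A)}p .\end{aligned}$$

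The second inequality is Jensen's inequality again, since each random weight has mean $1/p$.

Every pair of indices lies in $S$ with positive probability. Equality in the first inequality therefore makes the columns of $A$ orthogonal. Equality in the second makes all $\beta_l$ equal. Equality in the third leaves one nonzero entry in each column. Thus $A$ has exactly one nonzero entry in each row and column, and these entries have equal moduli.

(b) Let $\alpha$ be the nonzero row. Stability and (7) give

$$\mathbb E\log|\alpha u|=\mathbb E\log\Big(\frac1{|S|}\sum_{l\in S}|\alpha_l|\Big)-\mathbb E\log c_{|S|}.$$

The first term is at most $\log(\Sigma(A)/p)$, and $\mathbb E\log c_{|S|}=\frac1p\log\Delta_p$. ∎

### C. Realization by Real FIR Filters

The next lemma replaces $U$ by a frequency response that no filter of bounded $\ell_1$ norm can follow, whatever its length.

**Lemma 2:** *There are real $p\times p$ FIR matrices $V_\nu$, $\nu\ge2$, whose singular values on the unit circle lie in $[1-1/\nu,1]$, with the following property. For every $b>0$ and every continuous function $F$ on $\mathbb C^n\times\mathbb C^{p\times p}$,*

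$$\sup_a\big|\langle F(a,V_\nu)\rangle-\langle\mathbb EF(a,U)\rangle\big|\longrightarrow0 .$$

*The supremum is over all $n$-tuples $a$ of filters with $\|a_i\|_1\le b$.*

*Proof:* The unitary group is path connected. Hence there are continuous unitary paths $Y_\nu$ on $[0,\pi]$, starting and ending at $I$, whose laws at a uniform time converge weakly to the law of $U$. To obtain them, let the path dwell at the atoms of a finitely supported approximation and move between them in vanishing total time.

Extend $Y_\nu$ to a $2\pi$-periodic function with $Y_\nu(-t)=\overline{Y_\nu(t)}$. The limiting law is unchanged, since it is invariant under conjugation.

If $h$ is continuous, $2\pi$-periodic and of mean zero, then

$$\sup_{l\in\mathbb Z}\Big|\frac1{2\pi}\int_{-\pi}^{\pi}h(x\sin\omega)e^{-\mathrm il\omega}d\omega\Big|\to0\qquad(x\to\infty).\tag{8}$$

Indeed, for $h(t)=e^{\mathrm ikt}$ with $k\neq0$, this Fourier coefficient is the Bessel function of order $l$ at $kx$. Its modulus is at most $|kx|^{-1/3}$ [15]. Uniform approximation gives (8) in general.

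Enumerate the monomials $f$ in the entries of a matrix and their conjugates. For the first $\nu$ of them, apply (8) to $f\circ Y_\nu$ minus its mean. Choose $x_\nu$ so that all the resulting suprema are below $1/\nu$.

Let $V_\nu$ be a Fejér mean of $\omega\mapsto Y_\nu(x_\nu\sin\omega)$ that is uniformly within $1/\nu$ of this function in operator norm. Conjugate symmetry makes its coefficients real. It is an average of unitary matrices, so its singular values lie in $[1-1/\nu,1]$. For each monomial $f$, the Fourier coefficients of $f(V_\nu)-\mathbb Ef(U)$ now tend to zero uniformly.

A monomial of degree $e$ in $a$ and $\overline a$ is a trigonometric polynomial whose coefficients have $\ell_1$ norm at most $b^e$. The assertion therefore holds when $F$ is a polynomial in its arguments and their conjugates. The Stone–Weierstrass theorem completes the proof. ∎

### D. Construction of the Sources

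Fix $\nu$. Put $v_{lj}=(V_\nu)_{lj}$ for $1\le l\le p$, and let $v_{0j}$ be the constant filter $1/\nu$.

**Lemma 3:** *There are mutually independent, stationary, finitely dependent, finite alphabet sources, white with zero mean and a common variance $\sigma^2>0$, such that for each $j$:*

*(a) $\rho_j(v_{lj})\le1+1/\nu$ for $1\le l\le p$.*

*(b) Every filter $g$ can be written as $\sum_{l=0}^pa_lv_{lj}$, with filters $a_l$ satisfying $\sum_l\|a_l\|_1\le\rho_j(g)+1/\nu$.*

*Proof:* We construct the sources independently and suppress the index $j$. Let all the $v_l$ be supported in $[-d,d]$, and take $T>2d$. Let $Q$ be the set of real sequences $x$ supported in $\{0,\dots,T-1\}$ with

$$|x(i)|\le\frac\nu2\ \text{ for all }i,\qquad|(v_l*x)(i)|\le\frac12\ \text{ for }l\ge1,\ d\le i\le T-1-d.$$

This is a symmetric polytope containing a Euclidean ball of some radius $r>0$. We use the same $T$ and $r$ for all sources.

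*The codebook.* We need a finitely supported law on $Q$ that charges every vertex, has mean zero, and has covariance $\tau I$ with $\tau=r^2/(2T)$. Let $B$ be the covariance of the uniform law on the vertices. Choose $\vartheta\in(0,\frac12]$ with $\vartheta B\preceq\tau I$, and write $\tau I-\vartheta B=\sum_i\lambda_ie_ie_i^T$ with orthonormal $e_i$.

Spread mass $\vartheta$ uniformly over the vertices, and put mass $\lambda_i/(2r^2)$ at each of $\pm re_i$. The latter masses total at most $\frac12$. Put the remaining mass at zero.

*The source.* Draw pulses $x_n$, $n\in\mathbb Z$, independently from this law, and set

$$s(t)=\frac1T\sum_nx_n(t-n).$$

This process is stationary and $(T-1)$-dependent, and it has a finite alphabet. Since the pulse covariance is $\tau I$, it is white with variance $\sigma^2=\tau/T$.

*Proof of (a).* We have $(v_l*s)(t)=T^{-1}\sum_n(v_l*x_n)(t-n)$. In this sum, $T-2d$ terms are bounded by $\frac12$. At most $4d$ other terms are nonzero, and they are bounded by $\nu\|v_l\|_1/2$. Hence $\rho(v_l)\le1+4d\nu\|v_l\|_1/T$, which gives (a) for large $T$.

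*Proof of (b).* Define the finite, shift invariant seminorm

$$\mathcal N(g)=\inf\Big\{\sum_{l=0}^p\|a_l\|_1:\ g=\sum_{l=0}^pa_lv_l\Big\}.$$

It suffices to show that $\rho(g)\ge\mathcal N(g)$. By the Hahn–Banach theorem, there is a linear functional $\Lambda$ on filters with $|\Lambda|\le\mathcal N$ and $\Lambda(g)=\mathcal N(g)$. Put $y(t)=\Lambda(z^t)/2$. Then $(f*y)(t)=\Lambda(z^tf)/2$ for every filter $f$. Consequently,

$$|y(t)|\le\nu/2,\qquad|(v_l*y)(t)|\le1/2,\qquad(g*y)(0)=\mathcal N(g)/2.$$

The segments $x_n(i)=y(n+i)$, $0\le i<T$, thus belong to $Q$, and using them as pulses produces $s=y$.

Now $(g*s)(0)$ is a linear function of finitely many pulses. Its maximum over the corresponding copies of $Q$ is attained at a tuple of vertices, which has positive probability. Its essential supremum is therefore at least $\mathcal N(g)/2$. The same argument with $-y$ bounds the essential infimum. ∎

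### E. Proof of Theorem 2

For a causal $G$ with $P$ taps, let $\Gamma_K$ be the $Kp\times(K+P-1)p$ block Toeplitz matrix with first block row $[G(0)\ \cdots\ G(P-1)\ 0\ \cdots\ 0]$ and zero blocks below the diagonal. Define

$$D_K(G)=\det(\Gamma_K\Gamma_K^T)^{1/2K},\qquad D_\infty(G)=\mathcal M(\det G).$$

**Lemma 4:** *For every $\eta>0$ and $1\le K\le\infty$,*

$$\log D_K(G)\le\frac12\sum_j\big\langle\log(\eta+|G_{:,j}|^2)\big\rangle+\frac{P-1}{2K}\big\langle\log\det(I+GG^*/\eta)\big\rangle.$$

*Proof:* Let $K$ be finite, $n=K+P-1$ and $|\zeta|=1$. Form the $n\times n$ block matrix $C$ whose $(a,b)$ block is $G(b-a)$ for $b\ge a$ and $\zeta G(b-a+n)$ for $b<a$. Here taps with index at least $P$ are zero.

The first $K$ block rows of $C$ form $\Gamma_K$. Also, $C$ is unitarily similar to the direct sum of the matrices $\sum_lG(l)w^l$ over the roots of $w^n=\zeta$. Therefore

$$\det(\Gamma_K\Gamma_K^T)\le\eta^{Kp}\det(I+\Gamma_K\Gamma_K^T/\eta)\le\eta^{Kp}\det(I+CC^*/\eta).$$

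Take logarithms and average over $\zeta$:

$$2K\log D_K\le Kp\log\eta+n\big\langle\log\det(I+GG^*/\eta)\big\rangle.$$

Finally, Hadamard's inequality gives

$$\det(\eta I+GG^*)=\det(\eta I+G^*G)\le\prod_j(\eta+|G_{:,j}|^2).$$

This last inequality also settles $K=\infty$. ∎

Call $G$ *$\nu$-normalized* if all its output ranges equal $p$ for the sources of Lemma 3 with index $\nu$. Any system can be normalized by scaling its rows.

**Lemma 5:** *Let $\nu\to\infty$ along any sequence. Let $G_\nu$ be $\nu$-normalized with $P_\nu$ taps, let $\nu P_\nu\le K_\nu\le\infty$, and write $D_\nu=D_{K_\nu}(G_\nu)$.*

*(a) If every $G_\nu$ is separating, then $\limsup D_\nu\le1/\Delta_p$.*

*(b) If $\liminf D_\nu\ge1$, then $\|(G_\nu)_{mj}\|_2^2\to1/p$ for all $m,j$.*

*Proof:* It suffices to prove the conclusions along a further subsequence of any given subsequence. We may thus assume that $\rho_j((G_\nu)_{mj})\to r_{mj}$. By (1), $\sum_jr_{mj}=p$. In case (a), we may also assume that the positions of the nonzero entries are fixed.

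By Lemma 3(b),

$$(G_\nu)_{mj}=\sum_{l=0}^pa_{mjl}v_{lj},\qquad\sum_l\|a_{mjl}\|_1\le r_{mj}+o(1).\tag{9}$$

In particular, the $G_\nu$ are uniformly bounded on the unit circle. Their column $j$ equals $[a_{mjl}]_{m,l\ge1}(V_\nu)_{:,j}$ up to a uniform error $O(1/\nu)$.

Let $\mathcal A_j$ be the compact set of complex $p\times p$ matrices whose row $m$ has $\ell_1$ norm at most $r_{mj}$. The values of $[a_{mjl}]_{m,l\ge1}$ on the unit circle lie within $o(1)$ of $\mathcal A_j$. Put

$$F_\eta(A)=\tfrac12\mathbb E\log(\eta+|Au|^2).$$

For fixed $\eta$, the last term in Lemma 4 tends to zero. Lemmas 2 and 4 therefore give

$$\limsup\log D_\nu\le\sum_j\max_{A\in\mathcal A_j}F_\eta(A).$$

Choose maximizers $A_{j,\eta}$, and let them converge to $A_j\in\mathcal A_j$ along a sequence $\eta\downarrow0$. For $\eta\le\eta'$ we have $F_\eta(A_{j,\eta})\le F_{\eta'}(A_{j,\eta})$. Letting $\eta\downarrow0$, and then $\eta'\downarrow0$ by monotone convergence, yields

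$$\limsup\log D_\nu\le\sum_j\mathbb E\log|A_ju|.\tag{10}$$

(a) Each $A_j$ has at most one nonzero row, and $\Sigma(A_j)\le p$. By Lemma 1(b), the right side of (10) is at most $-\log\Delta_p$.

(b) Put $t_j=\frac1p\sum_mr_{mj}$, so that $\sum_jt_j=p$. The hypothesis, (10), Lemma 1(a) and AM-GM give

$$0\le\sum_j\mathbb E\log|A_ju|\le\sum_j\log\frac{\Sigma(A_j)}p\le\sum_j\log t_j\le0.$$

Equality holds throughout, so $t_j=1$ and $\Sigma(A_j)=p$. By the equality case of Lemma 1(a), every row of $A_j$ has $\ell_1$ norm one. Hence $r_{mj}\ge1$, and $t_j=1$ forces $r_{mj}=1$ for all $m,j$.

Lemma 2 gives $\|v_{lj}\|_2^2\to\mathbb E|u_l|^2=1/p$ for $l\ge1$, while $\|v_{0j}\|_2\to0$. By (9) and Young's convolution inequality,

$$\|(G_\nu)_{mj}\|_2^2\le1/p+o(1).$$

Conversely, apply AM-GM to the eigenvalues of $\Gamma_K\Gamma_K^T$. For $K=\infty$, apply it to those of $GG^*$ and use Jensen's inequality. This gives

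$$\sum_{m,j}\|(G_\nu)_{mj}\|_2^2\ge pD_\nu^{2/p}\ge p-o(1).$$

There are $p^2$ terms, so each tends to $1/p$. ∎

**Choice of $\nu$.** Put $\theta_\nu=(\nu-1)/(\nu+1)$, and delay $V_\nu$ to make it causal. By Lemma 3(a), its output ranges are at most $p(1+1/\nu)$. Its matrix $\Gamma_K\Gamma_K^T$ is block Toeplitz with a symbol bounded below by $(1-1/\nu)^2I$. Its normalized version $V_\nu'$ therefore satisfies

$$D_K(V'_\nu)\ge\theta_\nu^{\,p}\qquad(1\le K\le\infty).\tag{11}$$

Since $\theta_\nu\to1$, Lemma 5 allows us to fix $\nu$ so large that the following hold for all $P$ and all $\nu P\le K\le\infty$.

- (i) Every normalized separating $G$ with $P$ taps has $D_K(G)\le\theta_\nu^{3p/2}/((1-\varepsilon)\Delta_p)$.
- (ii) Every normalized $G$ with $P$ taps and $D_K(G)\ge\theta_\nu^{3p/2}$ satisfies (3).

Otherwise, counterexamples for infinitely many $\nu$ would contradict that lemma.

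**Part (a).** For normalized $G$ we have $J(G)=p^{-p}D_\infty(G)$. Compare (11) with (i).

**Part (b).** Choose $M_0$ to be the number of taps of $V'_\nu W_0$. For $M\ge M_0$, a delay of $V'_\nu$ is then an attainable overall system. Fix such an $M$ and a finite $K\ge\nu P$.

The joint source process is ergodic and has a finite alphabet. Almost surely, two things therefore hold for all large $N$.

First, the record contains every length $P$ source pattern of positive probability. Sample ranges then equal true ranges for all $G$ simultaneously.

Second, the sample covariance of the length $K+P-1$ source windows lies between $(1-1/\nu)\sigma^2I$ and $(1+1/\nu)\sigma^2I$. The matrix $\hat R_K$ is this covariance multiplied by $\Gamma_K$ on the left and $\Gamma_K^T$ on the right. Hence, for all normalized $G$,

$$(1-1/\nu)^{p/2}D_K(G)\le(p/\sigma)^pJ_{s1}\le(1+1/\nu)^{p/2}D_K(G).\tag{12}$$

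The attainable normalized systems form a compact set, so $J_{s1}$ attains its maximum. Combining (11), (12) and (i) gives the factor $(1-\varepsilon)\Delta_p$ over every separating system.

By (11) and (12), every normalized global maximizer has $D_K\ge\theta_\nu^{3p/2}$, so (ii) gives (3). Row scaling changes neither $J_{s1}$ nor the fractions in (3). The statement for $J_{s2,r}$ follows from Section II. ∎
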